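# The Memory Cost of Modal Formulas in some Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nunn and Schwarzentruber translate each formula $\varphi$ of the counting modal logic $K^{\#}$ into a graph neural network (GNN) of dimension $|\varphi|$. We ask how far the dimension can be lowered for GNNs with truncated ReLU, integer parameters and any number of layers, on finite directed graphs. For $K^{\#}$, their bound is optimal up to a constant factor. For comparisons $\#\psi\le\#\psi'$ nested to depth $d$, over a fixed set of propositions, the worst-case dimension is $(\log_2 3+o(1))\,d$. For graded modal logic it drops to at most $\log_2 d+O(1)$. We show that no constant suffices, even for basic modal logic with one proposition. The lower bounds extend to the number of bits per vertex in finite-precision, piecewise-linear GNNs with sum, mean or max aggregation.

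## 1 Introduction

A GNN classifies the vertices of a graph by repeatedly updating a vector stored at each vertex. Barceló et al. [2] showed that every formula of graded modal logic can be evaluated in this way. Nunn and Schwarzentruber [12, Theorem 1] extended this to $K^{\#}$, and used the translation to tune a GNN to a specification. Both constructions spend one coordinate per subformula. This leads to the following problem.

> **Narrow translation**
> - input: a formula $\varphi$
> - output: a GNN equivalent to $\varphi$, of the least possible dimension $\dim(\varphi)$

As in [11], parameters are integers and the activation is the truncated ReLU, so a coordinate holds one bit. The number of layers is free, and each layer has its own parameters.

One may hope that a constant number of working bits is enough. This is so for propositional formulas: go through a disjunctive normal form, one term at a time. It is also so for $\Diamond^d p$, where one bit is overwritten $d$ times. The difficulty comes from formulas such as $\Diamond\psi\land\Diamond\psi'$. A vertex must remember the first conjunct while it evaluates $\psi'$ on behalf of its own predecessors.

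Our contributions are the following. Logarithms are in base 2, $d$ is the modal depth, and $k$ is the number of propositions. All lower bounds use one proposition.

- Graded modal formulas have dimension at most $k+\log d+O(1)$, whatever their size. Formulas whose inequalities all have the form $\#\psi\le\#\psi'$ have dimension at most $k+d\log 3+O(\log d)$ (Theorem 1).
- Some $K^{\#}$-formulas need dimension $\Omega(|\varphi|)$, where $|\varphi|$ is the DAG size. This matches the bound of [12] (Theorem 2).
- Some formulas with inequalities $\#\psi\le\#\psi'$ need dimension $d\log 3-O(\log^* d)$, so the constant $\log 3$ is exact (Theorem 3).
- Some formulas of basic modal logic need dimension $(1-o(1))\log\log d$ (Theorem 4).

The last bound is the hardest, and it does not match the upper bound $\log d$. It does show that no amount of recomputation lets a fixed memory evaluate all modal formulas.

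*Outline.* Section 2 fixes notation, and Section 3 defines the model in which the lower bounds are proved. Section 4 builds narrow GNNs. Section 5 gives the lower bounds that use counting, and Section 6 treats basic modal logic.

## 2 Background on $K^{\#}$ and GNNs

Graphs are finite and directed, loops are allowed, and each vertex carries a valuation of the propositions. The formulas of $K^{\#}$ are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid E\ge0,\qquad E::=c\mid 1_\varphi\mid\#\varphi\mid E+E\mid c\times E\qquad(c\in\mathbb Z).$$

Here $1_\varphi$ is the truth value of $\varphi$, and $\#\varphi$ counts the successors satisfying $\varphi$. The modal depth is the nesting depth of $\#$. The size $|\varphi|$ is the number of nodes of the DAG in which equal subformulas are shared.

*Graded modal logic* allows only the inequalities $\#\psi\ge c$. *Basic modal logic* allows only $\Diamond\psi:=(\#\psi\ge1)$. The *comparison fragment*, considered in [12, Section 5.4], allows only $\#\psi\le\#\psi'$. It expresses $\Diamond\psi$ as $\neg(\#\psi\le\#\bot)$.

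**Definition 1 (GNN).** In a GNN of dimension $w$, the initial state $x_0(u)\in\{0,1\}^w$ is the valuation of $u$ padded with zeros. Each layer computes

$$x_{t+1}(u)=\sigma\Big(x_t(u)C_t+\sum_{u\to v}x_t(v)A_t+b_t\Big),$$

where $C_t,A_t,b_t$ have integer entries and $\sigma(x)=\max(0,\min(1,x))$ is applied componentwise. A linear inequality on the last state decides acceptance.

A GNN is *equivalent* to $\varphi$ if, in every graph, it accepts exactly the vertices satisfying $\varphi$.

## 3 Our model: finite-state networks

**Definition 2 (network).** A *network* has a finite set $Q$ of states and runs for a fixed number $T$ of rounds. The state $x_0(u)$ depends only on the valuation of $u$. Each time $t<T$ comes with finitely many *tests*

$$a_0+\sum_{q\in Q}a_q n_q,$$

where the coefficients are real and $n_q$ is the number of successors in state $q$. The *view* of $u$ at time $t$ is the list of the signs of these tests; at time $T$ it is empty. The state $x_{t+1}(u)$ is an arbitrary function of $t$, $x_t(u)$ and this view. Acceptance depends on $x_T(u)$.

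**Example 1.** A GNN of dimension $w$ is a network with $2^w$ states. More generally, take a GNN with real parameters and sum, mean or max aggregation. Let its combination functions be piecewise linear with finitely many pieces, such as ReLU networks of any size. If each of the $w$ coordinates is rounded to a $b$-bit format after every layer, the new state is determined by the old one and by finitely many linear inequalities in the $n_q$. So this is a network with $2^{bw}$ states.

An *interval* is a set of consecutive times in $\{0,\dots,T\}$. The following fact is immediate.

**Lemma 1.** Suppose that two vertices have the same views throughout an interval. If their states agree at some time of the interval, they agree at all its later times.

We will use edges with positive integer multiplicities. To remove them, take sufficiently many copies of each vertex. If $u\to v$ has multiplicity $\mu$, link every copy of $u$ to $\mu$ copies of $v$. Formulas and networks behave on a copy as they do on the original.

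## 4 Narrow translations

### 4.1 From networks to GNNs

**Lemma 2.** Consider a network with $s\ge2^k$ states, over $k$ propositions. Suppose that each round uses only the truth value of one inequality $\sum_q a_qn_q\ge c$, with $a_q\in\{-1,0,1\}$ and $c\in\mathbb Z$. Then it is equivalent to a GNN of dimension $\lceil\log s\rceil+4$.

*Proof.* Store the state in binary, and add four bits $y,y',z,z'$.

Any map $F$ on the coordinates other than $z,z'$ can be applied in place. First set $z':=0$. Then use two layers for each bit string $\xi$. The first sets $z$ to 1 exactly when the coordinates spell $\xi$ and $z'=0$. The second sets $z':=z'\lor z$ and writes $F(\xi)$ where $z=1$, by replacing each coordinate $x$ with $x\lor z$ or $x\land\neg z$. These are conjunctions and disjunctions of literals, so each is one truncated ReLU.

To simulate a round, write the indicators of $a_q=1$ and $a_q=-1$ into $y$ and $y'$. One layer then sets $y(u):=\sigma\big(\sum_{u\to v}(y(v)-y'(v))-c+1\big)$. Finally apply the transition in place. The initial encoding and the acceptance bit are also computed in place. ∎

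### 4.2 From logic to networks

The idea is that a vertex holding a partial result can be made to know its own type of smaller depth. It then takes part in all nested computations without further memory.

**Theorem 1.** Let $\varphi$ have $k$ propositions and modal depth $d$.

1. If $\varphi$ is in graded modal logic, then $\dim(\varphi)\le k+\lceil\log(d+1)\rceil+6$.
2. If $\varphi$ is in the comparison fragment, then $\dim(\varphi)\le k+\lceil d\log3+\log(d+1)\rceil+6$.

*Proof.* The $0$-type of a vertex is its valuation. Its $j$-type consists of its $(j-1)$-type and its answers to the *$j$-queries*, defined as follows.

- In case 1, they are "at least $c$ successors have $(j-1)$-type $\rho$", for every $\rho$ and every positive $c$ up to the largest grade in $\varphi$.
- In case 2, they are the inequalities of modal depth $j$ in $\varphi$.

There are finitely many $j$-types, and each determines the subformulas of depth at most $j$. Every $j$-query has the form $\sum_{u\to v}f(\rho_v)\ge c$, where $\rho_v$ is the $(j-1)$-type of $v$ and $f$ takes values in $\{-1,0,1\}$. Write $\tau^-$ for the $(j-1)$-type contained in a $j$-type $\tau$.

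A vertex stores its valuation, a flag, an output bit, a *lock* in $\{0,\dots,d\}$, and registers $r_1,\dots,r_d\in\{-1,0,1\}$. All but the valuation start at 0. The procedure $\mathrm{test}(j,\tau)$ flags exactly the vertices of $j$-type $\tau$. For $j=0$ it inspects the valuation. For $j\ge1$ it runs as follows.

1. Call $\mathrm{test}(j-1,\tau^-)$. Flagged vertices with lock $0$ take lock $j$.
2. For each $j$-query $(f,c)$:
   - for each $(j-1)$-type $\rho$, call $\mathrm{test}(j-1,\rho)$ and set $r_j:=f(\rho)$ at flagged vertices;
   - each vertex with lock $j$ evaluates $\sum_{u\to v}r_j(v)\ge c$, and resets its lock to $0$ if the answer disagrees with $\tau$.
3. Set the flag to 1 at lock $j$ and to 0 at lock $0$. At lock $i>j$, set it to 1 exactly when $\tau_i^-$ has $j$-type $\tau$, where $\mathrm{test}(i,\tau_i)$ is the pending call of level $i$. Then reset lock $j$ to $0$.

The sequence of instructions does not depend on the graph. So the pending calls are determined by the round number and need not be stored.

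On entry to $\mathrm{test}(j,\tau)$, every nonzero lock is some $i>j$, and the vertices with lock $i$ have $(i-1)$-type $\tau_i^-$. By induction on $j$, the call sets the flags correctly, restores the locks, and leaves $r_{j+1},\dots,r_d$ unchanged. Indeed, a vertex locked on entry has a known $j$-type, since $i-1\ge j$. Any other vertex holds lock $j$ after step 2 exactly when its $j$-type is $\tau$.

The network calls $\mathrm{test}(d,\tau)$ for each $\tau$ that makes $\varphi$ true, and accumulates the flags in the output bit. It has $2^{k+2}(d+1)3^d$ states. In case 1, $f$ is the indicator of a single type $\rho$. The flag left by $\mathrm{test}(j-1,\rho)$ can then replace $r_j$, and the factor $3^d$ disappears. Lemma 2 concludes. ∎

The price is time: in case 1, the number of layers of this construction is non-elementary in $d$.

## 5 Lower bounds with counting

### 5.1 Choosing multiplicities

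We place the successor counts near a generic point at which all the inequalities of the formula are tight. A test is then useless unless it is a linear combination of these inequalities. The *leading index* of a nonzero combination $\sum c_ig_i$ is the largest $i$ with $c_i\ne0$.

**Lemma 3.** Let $V$ be finite. Let $g_1,\dots,g_m\in\mathbb Z^V$ be linearly independent, and all orthogonal to one vector with positive integer entries. Let $\Lambda\subseteq\mathbb R^V\setminus\{0\}$ be finite, and let $c>0$. Then there are vectors $\mu_z$ with positive integer entries, for $z\in\{0,1\}^m$, such that:

1. $\langle g_i,\mu_z\rangle\ge0$ if and only if $z_i=1$;
2. $|\langle\lambda,\mu_z\rangle|>c$ for all $\lambda\in\Lambda$;
3. the sign of $\langle\lambda,\mu_z\rangle$ does not depend on $z$ if $\lambda\in\Lambda$ is outside the span of the $g_i$, and depends only on $z_i$ if $\lambda\in\Lambda$ has leading index $i$.

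*Proof.* Let $W$ be the space of rational vectors orthogonal to all the $g_i$. A vector $\lambda$ outside their real span is not orthogonal to $W$. The positive vectors form a nonempty open subset of $W$, which finitely many proper subspaces cannot cover. So some positive integer vector $\mu\in W$ has $\langle\lambda,\mu\rangle\ne0$ for all such $\lambda\in\Lambda$.

Choose integer vectors $\nu_i$ with $\langle g_i,\nu_i\rangle>0$ and $\langle g_j,\nu_i\rangle=0$ for $j\ne i$. Put

$$\mu_z=M^{m+1}\mu+\sum_{i=1}^m(2z_i-1)M^i\nu_i.$$

Each inner product in the statement is a nonconstant polynomial in $M$ whose leading coefficient has the required sign behaviour. Take $M$ large. ∎

Given a network, we let $\Lambda$ consist of all nonzero vectors $(a_{x(v)})_{v\in V}$, where $(a_q)$ comes from a test and $x:V\to Q$ is any map. This set does not depend on the edges. We take $c$ larger than the absolute values of all constant terms of tests.

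### 5.2 The full logic

**Theorem 2.** For every $n\ge1$ there is a $K^{\#}$-formula of size $O(n)$, with one proposition and constants in $\{-1,0,1,2\}$, such that every equivalent network has at least $2^n$ states. Its dimension is thus at least $n$.

*Proof.* Let $E_0=0$ and $E_{i+1}=2\times E_i+\#\Diamond^ip-\#\neg\Diamond^ip$. The formula is $E_n\ge0$.

Let $V$ consist of the first vertices of the $2^n$ labelled paths on $n$ vertices. A successor $v\in V$ contributes $g(v)=\sum_{i<n}\pm2^{n-1-i}$ to $E_n$, with signs given by the labels of its path. So $g$ is injective and sums to zero.

Apply Lemma 3 with $m=1$. Add two vertices with the same valuation and with multiplicities $\mu_0$ and $\mu_1$ towards $V$. Exactly one satisfies the formula, so their views differ at some time $t$. Hence, for some test, $(a_{x_t(v)})_{v\in V}$ is a nonzero multiple of $g$. Thus $x_t$ is injective on $V$. ∎

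### 5.3 The comparison fragment

**Theorem 3.** For every $r\ge1$ there is a formula of the comparison fragment, with one proposition and modal depth at most $r+\log^*r+O(1)$, such that every equivalent network has at least $3^r$ states.

*Proof.* **The formula.** Take a forest of $2r$ complete $2r$-ary trees, with leaves at level $0$ and roots at level $r+1$. We call its elements *nodes*, and define a formula $\gamma_\alpha$ for each node $\alpha$.

Let $H_0=\{\emptyset\}$, and let $H_{e+1}$ be the power set of $H_e$. Regard a set as a vertex where $p$ is false and whose successors are its elements. By induction, each $o\in H_e$ is distinguished from the rest of $H_e$ by a basic modal formula $\chi_o$ of depth at most $e$. For some $e=\log^*r+O(1)$, we can assign distinct vertices $o_\alpha\in H_e$ to the leaves. For a leaf $\alpha$, put $\gamma_\alpha=\Diamond(\neg p\land\chi_{o_\alpha})$.

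For an internal node $\alpha$, let $\theta_{\alpha,i}$ be a Boolean combination saying that $p$ holds and that the number of children $\beta$ of $\alpha$ with $\gamma_\beta$ true is $i$ modulo 3. Put $\gamma_\alpha=(\#\theta_{\alpha,2}\le\#\theta_{\alpha,1})$. The formula is the conjunction of the $\gamma_\alpha$ over the roots.

**The graph.** Suppose that an equivalent network has fewer than $3^r$ states. Let $V$ be the set of all assignments $z$ of bits to the nodes, with $p$ true on $V$. For an internal node $\alpha$, let $g_\alpha(z)\in\{-1,0,1\}$ be the residue modulo 3 of the sum of $z$ over the children of $\alpha$.

The $g_\alpha$ depend on disjoint sets of coordinates and take both signs. Hence they are linearly independent, and a suitable product of positive weights is orthogonal to all of them. Order the internal nodes by nondecreasing level and apply Lemma 3.

Give $z\in V$ the multiplicities towards $V$ indexed by its internal coordinates. Also give it one edge to $o_\alpha$ for each leaf $\alpha$ with $z_\alpha=1$. Choose $c$ large enough to dominate these extra edges and the constant term in every test. By induction on the level, $\gamma_\alpha$ holds at $z$ if and only if $z_\alpha=1$.

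Say that an internal node $\alpha$ is *read* at time $t$ if some combination with leading index $\alpha$ is, on $V$, a function of $x_t$. By Lemma 3, two vertices of $V$ have the same view at time $t$ if they agree on the leaves and on the nodes read at $t$.

**Claim.** There are no nodes $\alpha_1<\dots<\alpha_r$ of level at least 2, and times $t\le t_1\le\dots\le t_r$, such that each $\alpha_i$ is read in $[t,t_i]$ while two of its children are not.

Suppose there are. Give each of these pairs of children the values $00$, $01$ or $11$, and set all other coordinates to 0. This yields $3^r$ vertices. Take two of them, and let $i$ be the first pair on which they differ. The coordinates where they differ are not read in $[t,t_i]$, so their views agree on that interval. They differ on $g_{\alpha_i}$ and agree on every $g_\alpha$ with $\alpha<\alpha_i$. So their states differ when $\alpha_i$ is read, and by Lemma 1 also at time $t$. We get $3^r$ states, which proves the claim.

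The same vertices show that fewer than $r$ nodes are read at any single time. No condition on levels or children is needed for this, as the states then differ at that very time.

**Nested intervals.** Call an interval *$j$-busy* if at least $r$ nodes of level $j$ are read in it. The interval $[0,T]$ is $(r+1)$-busy, since changing any root coordinate of the all-ones vertex changes the truth of the formula. For $j\ge2$, a $j$-busy interval is $(j-1)$-busy: by the claim, one of its $r$ read nodes has at least $2r-1\ge r$ read children.

Start from $I_{r+2}=[0,T]$. For $j=r+1,\dots,2$, suppose that $I_{j+1}$ is $j$-busy. Let $t_j$ be the last time in it at which some node $\alpha_j$ of level $j$ is read. The part of $I_{j+1}$ up to $t_j$ is still $j$-busy, hence $(j-1)$-busy. Let $I_j\subseteq I_{j+1}$ be the shortest $(j-1)$-busy interval ending at $t_j$. At most $2r-2$ nodes of level $j-1$ are read in $I_j$, so two children of $\alpha_j$ are not.

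Let $t$ be the first time of $I_2$. Then $t\le t_2\le\dots\le t_{r+1}$ and $[t,t_j]\subseteq I_j$. The nodes $\alpha_2,\dots,\alpha_{r+1}$ contradict the claim. ∎

## 6 Lower bound for basic modal logic

A comparison has to be evaluated on all successors at once. A diamond can be split into cases that are treated at different times, so the previous argument no longer applies.

**Theorem 4.** For every $s\ge2$ there is a basic modal formula $\varphi_s$, with one proposition and modal depth $2^{O(s\log s)}$, that is not equivalent to any network with at most $s$ states. Hence, as $d\to\infty$, some such formula of depth at most $d$ has dimension at least $\log\log d-\log\log\log d-O(1)$.

We again build nested intervals, in which more and more vertices, called *hubs*, must be kept in different states. Each time the interval shrinks, less is known to happen in it. An *amplifier* repairs this loss. It contains chains longer than the running time, so the network cannot see where they end and must treat all their possible ends.

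### 6.1 Design of the graph

Let $K$ be the least positive integer such that $n=2^K-1$ satisfies $n>12sK$. Put $m=6snK$. Then $n=O(s\log s)$ and $m\le\binom n2$. Split $\{1,\dots,m\}$ into $6sn$ *blocks* of size $K$. Fix a network with at most $s$ states and $T$ rounds.

**Lists.** Each vertex is given an ordered list of successors. The $i$-th entry from the end has multiplicity $M^i$. For $M$ large, the sign of a test is that of the first nonzero coefficient met along the list, or that of $a_0$ if there is none. So the view is determined by the *profile* of the list: its distinct states in order of first appearance.

An entry is *new* at time $t$ if no earlier entry has the same state. Deleting entries that are not new leaves the profile unchanged.

**Markers.** The proposition $p$ holds exactly on one directed path, whose vertices are called *markers*. The marker at distance $i$ from the end is defined by $p\land\Diamond^i\neg\Diamond\top$. The path is just long enough for all markers used below to be distinct.

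**Hubs.** The hubs are the nonempty words of length at most $s+1$ over $\{1,\dots,m\}$. For each word $y$ of length at most $s$ and each block, the $K$ hubs $yi$ with $i$ in the block form a *team*. Number the teams $C_1,\dots,C_J$, longer words first. Then $J\le m^{s+1}$. Write $j(y)$ for the number of the team of $y$, and put $j(\varepsilon)=J+1$. Thus $j(yi)<j(y)$.

There will be disjoint lists $R_0,\dots,R_{J+1}$, called *rows*, each made of $m$ vertices called *tokens*. The rows $R_J$ and $R_{J+1}$ consist of markers. Let $L(\varepsilon)$ be a marker reserved for hubs, followed by $R_1,\dots,R_{J+1}$. The list $L(yi)$ of the hub $yi$ is $L(y)$ without the $i$-th token of $R_{j(y)}$. Note that the row $R_{j(y)}$ is intact in $L(y)$.

**Amplifiers.** Let $1\le j\le J$. The *groups* of amplifier $j$ are the team $C_j$ and the $6sn$ blocks of $R_j$. Each group $h$ has $n$ nonempty subsets, which we number $h_1,\dots,h_n$.

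The amplifier has a vertex $v(a,b,\ell,h)$ for all $1\le a,b\le n$, all $0\le\ell\le T+1$ and all groups $h$. We call $a$ its *family* and $b$ its *stage*. The *base list* $B_a$ consists of, in this order:

- the row $R_j$;
- the hubs of $C_1,\dots,C_j$, team by team;
- a marker reserved for $(j,a)$;
- all vertices of amplifier $j$, of any family, whose stage exceeds $a$.

The list of $v(a,b,0,h)$ is $B_a$ without the elements of $h_b$. The list of $v(a,b,\ell+1,h)$ is $B_a$ followed by $v(b,a,\ell,h)$.

The row $R_{j-1}$ consists of the vertices $v(a,b,T+1,C_j)$ for $m$ fixed pairs $a<b$.

**Top vertices.** Add one vertex with list $R_0$. For each token $e$ of $R_0$, add one vertex whose list is $R_0$ without $e$.

### 6.2 The formula

**Lemma 4.** There is a basic modal formula $\varphi_s$ of depth $2^{O(s\log s)}$, independent of $T$ and $M$, that holds at the top vertex with list $R_0$ and fails at the other top vertices.

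*Proof.* We define a formula $\chi_e$ for each token or hub $e$. For a marker or a hub, it holds exactly at $e$. For a token in an amplifier, it holds exactly at the vertices of that amplifier with the same family and stage. An edge entering an amplifier from outside ends at a token. So, at every vertex outside the amplifier containing $e$, if there is one, $\Diamond\chi_e$ says that $e$ is a successor.

We proceed for $j=J,\dots,1$, assuming that the tokens of $R_j,\dots,R_{J+1}$ have their formulas.

For $y\in C_j$, the formula $\chi_y$ says that $p$ is false, that the hub marker is a successor, and that the same tokens of $R_j,\dots,R_{J+1}$ are missing as at $y$. The missing tokens spell the word of a hub letter by letter. So a hub satisfying $\chi_y$ has $y$ as a prefix. It misses nothing in $R_j$, so it is $y$.

Let $F_a$ say that $p$ is false and that the marker of $(j,a)$ is a successor. It defines family $a$ of amplifier $j$. Let $X_b$ say that, for some group $h$, the elements of $R_j\cup C_j$ that are not successors are exactly those of $h_b$. Within amplifier $j$, it defines the vertices of stage $b$ with $\ell=0$. By downward induction on $a+b$, put

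$$D_{a,b}=F_a\land\Big(X_b\lor\Diamond\big(F_b\land\bigwedge_{a'>a}\neg D_{b,a'}\big)\Big).$$

By the induction hypothesis, the diamond asks for a successor of family $b$ and stage at most $a$. There is none in $B_a$. The last successor of $v(a,b',\ell+1,h)$ qualifies exactly when $b'=b$. Hence $D_{a,b}$ defines the vertices of family $a$ and stage $b$. This gives the formulas for $R_{j-1}$.

Finally put $\varphi_s=\bigwedge_{e\in R_0}\Diamond\chi_e$. There are $nJ+2m+1$ markers, and each amplifier adds $O(n)$ to the depth. The total depth is $O(nJ+m)=2^{O(s\log s)}$. ∎

### 6.3 Amplification

A token is *read* at time $t$ if it is new in its row. At most $s$ tokens of a row are read at one time. A hub of $C_j$ is *read* at time $t$ if its state differs from those of all hubs in $C_1,\dots,C_{j-1}$.

**Lemma 5.** Let $1\le j\le J$. If more than $2sn$ tokens of $R_{j-1}$ are read in an interval $I$, then some hub of $C_j$ and at least $6sn$ tokens of $R_j$ are read in $I$.

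*Proof.* We work in amplifier $j$ and show that every group has an element read in $I$.

First, the state of $v(a,b,\ell,h)$ at time $t$ is the same for all $h$ and all $\ell\ge t$. This follows by induction on $t$, since these vertices have the same valuation and, for $\ell\ge1$, the same list up to its last entry. In particular:

$$\text{the states of }v(a,b,T,h)\text{ at times }0,\dots,T\text{ do not depend on }h.\tag{1}$$

Call a vertex of family $a$ *quiet* if it has the profile of $B_a$ throughout $I$. Call a vertex *exposed* if, at some time of $I$, its state differs from those of all vertices of larger stage. By the definition of the lists:

$$\text{if }v(a,b,\ell+1,h)\text{ is not quiet, then }v(b,a,\ell,h)\text{ is exposed.}\tag{2}$$

By Lemma 1, the quiet vertices of one family follow at most $s$ different sequences of states during $I$. This has two consequences.

- Two tokens of $R_{j-1}$ that are both read in $I$ follow different sequences. So at most $sn$ tokens of $R_{j-1}$ are both read and quiet.
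- Call $(a,b)$ *bad* if some vertex of family $a$ and stage $b$ is both quiet and exposed. Exposed vertices of different stages follow different sequences. So at most $sn$ pairs are bad.

The tokens of $R_{j-1}$ correspond to distinct unordered pairs, and more than $2sn$ of them are read. Hence there is a token $v(a,b,T+1,C_j)$ that is not quiet and for which neither $(a,b)$ nor $(b,a)$ is bad.

By (2), $v(b,a,T,C_j)$ is exposed. By (1), so is $v(b,a,T,h)$ for every group $h$. Consider the chain

$$v(b,a,T,h),\quad v(a,b,T-1,h),\quad v(b,a,T-2,h),\quad\dots$$

Neither pair is bad, so an exposed vertex of this chain is not quiet. By (2), the next vertex is then exposed. Therefore the last vertex, with $\ell=0$, is not quiet. Its list is a base list with some elements of $h$ deleted. One of these elements must be new in that base list at some time of $I$, and it is then read. ∎

### 6.4 Counting states

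*Proof of Theorem 4.* Suppose that the network is equivalent to $\varphi_s$. The top vertices all start in the same state. By Lemmas 1 and 4, all $m\ge5sn$ tokens of $R_0$ are read in $I_0=[0,T]$.

We construct intervals $I_0\supseteq I_1\supseteq\dots\supseteq I_J$ and a *winner* in each team, so that for $1\le j\le J$:

1. the winner of $C_j$ is read at the last time of $I_j$;
2. at least $5sn$ and fewer than $6sn$ tokens of $R_j$ are read in $I_j$.

Suppose that $I_{j-1}$ is given. Take its shortest prefix in which more than $2sn$ tokens of $R_{j-1}$ are read. At most $2sn+s$ are read there, so at least $3sn-s>2sn$ are read in the remainder. Lemma 5 thus applies to both parts.

In the remainder, some hub of $C_j$ is read at some time $t$. We declare it the winner. In the prefix, at least $6sn$ tokens of $R_j$ are read. Let $I_j$ be the shortest interval ending at $t$ in which at least $5sn$ tokens of $R_j$ are read. It lies in $I_{j-1}$. By minimality, fewer than $5sn+s\le6sn$ tokens of $R_j$ are read in it.

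We now choose winners $y_1,\dots,y_{s+1}$, each extending the previous one by a letter. Let $y_1$ be any winner of length one. Given $y_r$ with $r\le s$, its one-letter extensions form $6sn$ teams, each with a winner. By condition 2, one of these winners is $y_{r+1}=y_ri$ where the $i$-th token of $R_{j(y_r)}$ is not read in $I_{j(y_r)}$. The lists of $y_r$ and $y_{r+1}$ differ only by this token. So their profiles agree throughout $I_{j(y_r)}$.

Since $j(y_1)>j(y_2)>\cdots$, we have $I_{j(y_1)}\subseteq I_{j(y_2)}\subseteq\cdots$. Hence, for $r<r'$, the hubs $y_r$ and $y_{r'}$ have the same views throughout $I_{j(y_r)}$. By condition 1, their states differ at the last time of this interval. By Lemma 1, they differ at all its times.

At any time of $I_J$, the hubs $y_1,\dots,y_{s+1}$ are therefore in $s+1$ different states, a contradiction.

For the last assertion, depth $d$ allows $s=\Omega(\log d/\log\log d)$, and $\dim(\varphi_s)>\log s$ by Example 1. ∎

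## 7 Related work

The closest results are the translations of Barceló et al. [2] and of Nunn and Schwarzentruber [12], the latter developed further in [11]. Benedikt et al. [4] relate GNNs to logics with Presburger quantifiers. The survey of Kuusisto and Lutz [8] presents the translation of modal logic with one coordinate per subformula. We know of no earlier bound on the dimension in terms of modal depth for these GNNs. Nor do we know an earlier proof that their memory must grow with the formula when the number of layers is unrestricted.

Loukas [10] proves trade-offs between depth and width as functions of the size of the graph. These become weaker as layers are added. Aamand et al. [1] prove a logarithmic lower bound, also in the size of the graph, on the messages needed for a Weisfeiler–Leman iteration. Our networks are a finite-state variant of the distributed algorithms that Hella et al. [7] relate to modal logic. Lempiäinen and Suomela [9] study constant space in such models.

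Barrington [3] showed that constant memory evaluates Boolean formulas even in polynomial length. Theorem 4 rules out a modal analogue for networks, at any length. Cutting a computation into intervals according to what is computed in them is a method from pebbling; see Paul, Tarjan and Celoni [13]. The formula of Theorem 3 resembles the tree evaluation problem [5]. For that problem, Cook and Mertz [6] beat the strategy of storing one value per level. Theorem 3 shows that, for nested comparisons, one ternary digit per level is asymptotically optimal. Types, characteristic formulas and lexicographic perturbation are standard tools.

## 8 Perspectives

For basic and graded modal logic, the worst-case dimension at depth $d$ lies between about $\log\log d$ and $\log d$. We have not determined its order.

Our lower bounds use directed graphs of large degree, and they count bits. They give no bound on the dimension when a coordinate may have arbitrary precision. It would be interesting to know what happens on undirected graphs, or with aggregation functions that can count modulo an integer.

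Finally, the GNNs of Theorem 1 are far too deep for practical use. The least dimension attainable with polynomially many layers remains to be found.
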